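# Quantum Associative Memory below the Square-Root Bound, from a Polynomial-Size Table

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a quantum associative memory whose retrieval time is an arbitrarily small power of the number $m$ of stored patterns. The memory is a classical table that can be read in superposition at unit cost. Fix $\varepsilon>0$ and any error rate below $1/2$, or any erasure rate below $1$. Up to $e^{cn}$ random $n$-bit patterns can then be stored in $O((mn)^\sigma)$ bits and retrieved in time $\tilde O(nm^\varepsilon)$. The constant $c>0$ depends on $\varepsilon$ and on the rate, but the exponent $\sigma$ depends only on $\varepsilon$. For error rates close enough to $1/2$, memories of this size built from data-independent hash buckets need about $m$ classical look-ups or about $\sqrt m$ quantum ones. The algorithm extends to arbitrary pattern sets, with either a gap condition on the cue or an approximate answer. We also prove an advantage over all classical tables of polynomial size. When the cue is the majority of about $m^{2/5}$ of the random patterns and $n=40m$, one of them can be identified with $O(m^\varepsilon)$ quantum look-ups, while $\Omega(m^{1/5}/\log m)$ classical look-ups are necessary.

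**Keywords:** associative memory, pattern completion, pattern correction, nearest neighbor search, quantum computation

## 1. Introduction

An associative memory returns a stored pattern when it is shown a partial or faulty copy of it (Hopfield, 1982). Quantum versions appeared soon after Grover's search algorithm (Grover, 1996; Ventura and Martinez, 2000; Trugenberger, 2001). Salman and Baram (2012) proposed to regard the memory as an operator instead of a state. Their operator marks the stored patterns, and retrieval is a search in the intersection of two marked sets. This gives a capacity exponential in the pattern length $n$, with about $2^{n/2}$ calls to the memory when the answer is unique.

These models obtain their speed from amplitude amplification. So do quantum nearest neighbor algorithms (Wiebe et al., 2015; Hashemian, 2026), and the recent analysis of Trugenberger (2026) still needs at least about $\sqrt m$ rounds for $m$ patterns. Classical hashing can shorten the list of candidates before the search (Andoni et al., 2017). At any fixed polynomial memory size, however, its benefit vanishes as the error rate approaches $1/2$. It is therefore natural to ask whether quantum computation offers associative memory more than a square root. We show that it does.

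### 1.1 Patterns, Cues and Tables

The stored patterns are $x^1,\dots,x^m\in\{\pm1\}^n$. A *cue* is a vector $y\in\{-1,0,1\}^n$, where $0$ stands for a missing bit. Its *overlap* with a pattern $x$ is

$$\rho(x,y)=\frac1n\sum_{j=1}^n x_jy_j .$$

Erasing a fraction $1-\alpha$ of the bits of $x$ gives overlap $\alpha$, and so does flipping a fraction $(1-\alpha)/2$. Completion and correction can thus be treated together.

The patterns are preprocessed once into a classical bit string $\mathsf T$, called the *table*. A quantum *look-up* is the operation $|a,b\rangle\mapsto|a,b\oplus\mathsf T_a\rangle$, as in a quantum random access memory (Giovannetti et al., 2008). The oracle of Salman and Baram is the case in which $\mathsf T$ is the $2^n$-bit indicator of the stored set. *Time* counts look-ups and one- and two-qubit gates. Retrieval does not alter the table.

Our polynomial-size tables are built in randomized polynomial time, counted in real arithmetic with singular value decomposition as a primitive. The notation $\tilde O$ hides factors polylogarithmic in $mn/\alpha$. Implied constants may depend on $\varepsilon$.

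### 1.2 Results

Our main result, Theorem 6, applies to any pattern set. Suppose the cue has overlap at least $\alpha$ with one pattern, and at most $\beta\le\min(\alpha^2,1/2)$ in absolute value with the others. Then that pattern is retrieved in time

$$\tilde O\big(n\alpha^{-2}m^{\theta+\varepsilon}\big),\qquad \theta=\frac{\log(1/\alpha)}{2\log(\alpha/\beta)},\tag{1}$$

from a table of $\tilde O((mn/\alpha)^\sigma)$ bits, where $\sigma$ depends only on $\varepsilon$.

For random patterns and fixed $\alpha$, the exponent $\theta$ can be made arbitrarily small while the capacity remains exponential (Corollary 7). Theorem 8 removes the condition on the other patterns at the price of an approximate answer.

Two lower bounds measure the gain. Theorem 9 shows that for small $\alpha$, data-independent hash tables of polynomial size need nearly $m$ classical look-ups, or nearly $\sqrt m$ quantum ones. Theorem 10 concerns cues that are mixtures of many stored patterns. For these it separates the quantum memory from every classical table of polynomial size, with no restriction on how that table is organized.

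The algorithm does not search through candidates. It turns the cue into a state of polynomial dimension, in which the stored patterns are nearly distinguishable, and then applies one dense operator that distinguishes them all at once. Section 2 shows how to store such an operator in a table of polynomial size.

### 1.3 Standard Tools

A *contraction* is a matrix of operator norm at most $1$. We use the following facts.

**Amplitude amplification and estimation** (Brassard et al., 2002). If a circuit produces a recognizable outcome with amplitude at least $\gamma$, then $O(1/\gamma)$ uses of the circuit and its inverse find that outcome with probability at least $0.9$. The amplitude can be estimated to within $\gamma$, with failure probability $\delta$, by $O(\gamma^{-1}\log(1/\delta))$ uses.

**Hypercontractivity** (see O'Donnell, 2014, Chapters 9 and 10). Let $T_\alpha$ act on functions on the uniform cube by multiplying the Fourier coefficient of each set $S$ by $\alpha^{|S|}$. Then

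$$\|T_\alpha f\|_b\le\|f\|_a\qquad\text{if } 1\le a\le b \text{ and } \alpha^2(b-1)\le a-1.\tag{2}$$

Let $z$ be a uniform sign independent of a pair of real random variables $(u,v)$, and let $\ell\ge2$. The one-bit case of Equation 2 and the triangle inequality in $L_{\ell/2}$ give

$$\|u+zv\|_\ell^2\le\|u\|_\ell^2+(\ell-1)\|v\|_\ell^2.\tag{3}$$

**Random sign matrices** (Vershynin, 2018, Theorem 4.4.5). For an absolute constant $C_0$, a uniform $m\times n$ sign matrix with $m\le n$ has norm at most $C_0\sqrt n$ with probability at least $1-2e^{-n}$.

## 2. The Memory Operator

OpenAI (2026) showed that every $N\times N$ unitary can be approximated with $\mathrm{polylog}\,N$ look-ups. Berry et al. (2026) obtained, at any fixed accuracy, $O(\log N)$ look-ups to a table of $2^{O(\log^2N\log\log N)}$ bits. Such a table is too large for our main purpose. With exponentially many patterns, it exceeds the list of answers to all $3^n$ cues. We need the following version.

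**Theorem 1** *For every $\varepsilon\in(0,1]$ there is $\sigma_0=O(\varepsilon^{-2}\log^2(2/\varepsilon))$ with the following property. Let $W$ be a contraction with at most $N$ rows and columns, and let $0<\delta<1/2$. There is a table of $N^{\sigma_0}\mathrm{polylog}(N/\delta)$ bits with which an isometry of the form*

$$\psi\mapsto|0\rangle\, W\psi+|1\rangle\, W'\psi$$

*is applied to within $\delta$ in operator norm, in time $N^\varepsilon\,\mathrm{polylog}(N/\delta)$. The circuit depends on $W$ only through the table.*

Two ideas in the proof are due to OpenAI (2026). One is to shrink a unitary by feeding some of its outputs back into its inputs. The other is to recover the removed coordinates from the Fourier transform of the feedback phases. We apply them to a constant number of large blocks instead of to single coordinates, so that each step lengthens the address by only a constant number of bits. The notation of this section is local to it.

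### 2.1 Layouts

A *$c$-gate* is a unitary $\sum_u|u\rangle\langle u|\otimes V_u$. The $V_u$ act on a fixed set of at most $c$ target qubits, and $u$ ranges over the basis states of all the other qubits.

A *layout* specifies a number of ancillas and a sequence of target sets. It *realizes* a matrix $W$ if gates on these targets can be chosen whose product $V$ satisfies $\langle0|V|0\rangle=W$, where $|0\rangle$ is the zero state of the ancillas. Every layout realizes the identity. For a given $c$, a class of matrices has *cost* $s$ if a single layout, with at most $s$ $c$-gates and at most $s$ ancillas, realizes all its members.

We use four rules.

1. *Products.* Costs add under multiplication, by using separate ancillas.
2. *Selection.* A layout that realizes each $W_\lambda$ also realizes $\sum_\lambda|\lambda\rangle\langle\lambda|\otimes W_\lambda$, with $\lambda$ as an extra control.
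3. *Averaging.* Taking convex combinations of at most $2^h$ members of a class adds $2h$ to its cost. Prepare the square roots of the weights on $h$ ancillas, one qubit at a time. Then select, and undo the preparation.
4. *Simple matrices.* Block-diagonal contractions whose blocks act on $c-1$ qubits have cost $1$, by unitary dilation. Permutations of the basis states of $\kappa$ qubits have cost $5\kappa$: write the image in ancillas, erase the original, and swap.

Consider $q$ qubits and an integer $\kappa$ with $32\le\kappa\le q$. Split the space into $K=2^\kappa$ blocks of dimension $d=2^{q-\kappa}$. Let $r$ be the power of two in $[100\kappa,200\kappa)$, and note that $r\le K$. Costs below refer to

$$c=\log_2(rd)+1\le q-\kappa/2 .$$

**Lemma 2** *The contractions supported on a single block column have cost $O(\kappa)$.*

**Proof** Let $W=\sum_j|j\rangle\langle i|\otimes W_j$. For a binary string $u$ of length at most $\kappa$, put

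$$H_u=\Big(\sum_{j\text{ extends }u}W_j^\dagger W_j\Big)^{1/2}.$$

For $|u|<\kappa$ we have $H_u^2=H_{u0}^2+H_{u1}^2$. Polar decomposition therefore gives an isometry $V_u$ with $V_uH_u=|0\rangle H_{u0}+|1\rangle H_{u1}$. It also gives unitaries $V_j$ with $W_j=V_jH_j$.

Send block $i$ to block $0$, and apply $|0\rangle\langle0|\otimes H_\emptyset$ by Rule 4. Generate the $\kappa$ index bits in order by applying $V_u$, controlled on the prefix $u$ already generated. Finally apply $V_j$, controlled on $j$. ■

### 2.2 Encoding and Decoding

A *label* is a pair $\zeta=(\omega,z)$, where $\omega^r=1$ and $z\in\{0,1\}^\kappa$. For a $\kappa$-bit integer $l$, let $\chi_l(\zeta)=\omega(-1)^{z\cdot l}$.

Let $P_0,\dots,P_{k-1}$ be the projectors on $k$ distinct blocks, with sum $P$. Let $P'_0,\dots,P'_{k-1}$ be another such list, with sum $P'$. Given contractions $L_l$ and $L_l'$, define

$$E_\zeta=I-P+\sum_l\overline{\chi_l(\zeta)}\,L_lP_l,\qquad R_\zeta=I-P'+\sum_l\overline{\chi_l(\zeta)}\,P'_lL'_l .\tag{4}$$

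A *sandwich* over a class $\mathcal A$ is a matrix $\mathbb E_\zeta[R_\zeta F_\zeta E_\zeta]$, where $\zeta$ is uniform and every $F_\zeta$ is in $\mathcal A$. We allow $k=0$, so each member of $\mathcal A$ is a sandwich.

> **Algorithm 1: Encoding**
>
> Given: A state $\psi$ and a label register in the state $|0,0\rangle$.
>
> 1. If the block index is that of $P_l$, write $(1,l)$ in the label register.
> 2. If the label register holds $(1,l)$ with $l<k$, apply $L_lP_l$.
> 3. Apply the Fourier transform $|e,l\rangle\mapsto(rK)^{-1/2}\sum_\zeta\omega^{-e}(-1)^{z\cdot l}|\zeta\rangle$.

**Lemma 3** *If $\mathcal A$ has cost $s$, then the sandwiches over $\mathcal A$ have cost $s+O(\kappa)$.*

**Proof** Step 1 takes $\kappa+1$ gates. Step 2 costs $O(\kappa)$ by Lemma 2 and selection. Step 3 takes $\kappa+O(\log^2r)=O(\kappa)$ gates. Together they realize the map

$$\psi\mapsto(rK)^{-1/2}\sum_\zeta|\zeta\rangle E_\zeta\psi .$$

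The same construction with $\omega^{e}$ in Step 3 realizes the corresponding map for $R_\zeta^\dagger$. Apply the first map, select $F_\zeta$, and apply the adjoint of the second map. ■

### 2.3 The Feedback Step

Let $\mathcal C_\nu$ be the class of contractions supported on at most $\nu$ block rows and at most $\nu$ block columns. The next lemma removes a fraction $1/r$ of the blocks at a loss of only $O(1/r^2)$.

**Lemma 4** *Let $r\le\nu\le K$, $k=\lceil\nu/r\rceil$ and $\eta=50/r^2$. For every $W\in\mathcal C_\nu$, the matrix $W/(1+\eta)$ is a convex combination of at most $2(r+1)\nu^2$ sandwiches over $\mathcal C_{\nu-k}$.*

**Proof** By singular value decomposition, a square contraction is the average of two unitaries. It therefore suffices to treat, with $(r+1)\nu^2$ terms, a unitary $U$ from $\nu$ input blocks to $\nu$ output blocks, extended by zero. Number both sets of blocks by $\mathbb Z_\nu$. Note that $k/\nu\le2/r$.

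*The feedback connection.* Choose $a,b\in\mathbb Z_\nu$ and $h\in\{0,\dots,r-1\}$ uniformly and independently. For $0\le l<k$, let $P_l$ project on input block $a+l$, and let $P_l'$ project on output block $b+l$. Put

$$A=(I-P')U(I-P),\quad B=(I-P')UP,\quad C=P'U(I-P),\quad D=P'UP.$$

Unitarity gives $CC^\dagger=P'-DD^\dagger$ and $B^\dagger B=P-D^\dagger D$.

On the respective blocks, choose eigenbases of $M_l=P_l'DD^\dagger P_l'$ and of $P_lD^\dagger DP_l$. Order each by decreasing eigenvalue, independently of $h$. Let $X_l$ send vector $j$ of the first basis to vector $j+\lfloor hd/r\rfloor \bmod d$ of the second. Then $X=\sum_l\chi_l(\zeta)X_l$ maps the range of $P'$ isometrically onto the range of $P$.

*The smaller matrix.* Let $F^{(0)}=A$ and $F^{(t)}=BX(DX)^{t-1}C$ for $t\ge1$. For $|\xi|<1$, the matrix $f(\xi)=\sum_t\xi^tF^{(t)}$ is a contraction. Indeed, take $u$ in the $\nu-k$ remaining input blocks and put $v=(I-\xi DX)^{-1}Cu$. Then

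$$U(u+\xi Xv)=f(\xi)u+v,$$

and both sums are orthogonal. Hence $\|f(\xi)u\|^2=\|u\|^2-(1-|\xi|^2)\|v\|^2$.

Average $f$ over a circle against the Fejér kernel, and let the radius tend to $1$. This shows that

$$F_\zeta=\sum_{t=0}^{r-1}(1-t/r)F^{(t)}\in\mathcal C_{\nu-k}.$$

*The sandwich.* Take $E_\zeta=I-P+C^\dagger X^\dagger$ and $R_\zeta=I-P'+X^\dagger B^\dagger$. These have the form of Equation 4, and

$$R_\zeta F_\zeta E_\zeta=F_\zeta+F_\zeta C^\dagger X^\dagger+X^\dagger B^\dagger F_\zeta+X^\dagger B^\dagger F_\zeta C^\dagger X^\dagger .$$

The matrix $F^{(t)}$ is homogeneous of degree $t$ in $\omega$. Averaging over $\omega$ thus keeps only $t=0,1,1,2$ in the four terms, respectively. With $Q=XCC^\dagger X^\dagger$ and $Q'=X^\dagger B^\dagger BX$, we get

$$\mathbb E_\omega[R_\zeta F_\zeta E_\zeta]=A+(1-1/r)(BQ+Q'C)+(1-2/r)\,Q'DQ .$$

Put $\Delta=P-(1-1/r)Q$ and $\Delta'=P'-(1-1/r)Q'$. The last expression equals

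$$(I-\Delta')U(I-\Delta)-r^{-2}Q'DQ.\tag{5}$$

*The error.* We have $0\le\Delta\le I$ and $\Delta\le P/r+XDD^\dagger X^\dagger$. Averaging over $z$ turns the last term into $\sum_lX_lM_lX_l^\dagger$. We claim that

$$\mathbb E_h[X_lM_lX_l^\dagger]\le\Big(\frac1r+\frac{\operatorname{tr}M_l}{d}\Big)P_l .$$

If $d<r$, all cyclic shifts are equally likely, and the average is exactly $(\operatorname{tr}M_l/d)P_l$. If $d\ge r$, let $1\ge\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $M_l$. Every eigenvalue of the average is at most $r^{-1}\sum_{h<r}\mu_{hd/r}$. For $h\ge1$, the number $\mu_{hd/r}$ is at most the mean of the $d/r$ eigenvalues preceding it. This proves the claim.

For fixed $a$, the mean over $b$ of $\operatorname{tr}M_l=\operatorname{tr}(P_l'UPU^\dagger)$ is $kd/\nu$. Also, $\mathbb E_aP\le(k/\nu)I$. Consequently

$$\|\mathbb E\Delta\|\le\frac k\nu\Big(\frac2r+\frac k\nu\Big)\le\frac8{r^2}.$$

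Exchanging inputs and outputs gives the same bound for $\Delta'$. Since $\Delta^2\le\Delta$ and $\Delta'^2\le\Delta'$, the Cauchy–Schwarz inequality gives $\|\mathbb E[\Delta'U\Delta]\|\le8/r^2$. By Equation 5, the matrix

$$Y=U-\mathbb E_{a,b,h,\zeta}[R_\zeta F_\zeta E_\zeta]$$

has norm at most $25/r^2$. It is supported on the same block rows and columns as $U$.

*Removing the error.* Because $a$ and $b$ are independent,

$$Y=(1-k/\nu)^{-2}\,\mathbb E_{a,b}[(I-P')Y(I-P)].$$

The prefactor is less than $2$, so $Y=\eta\,\mathbb E_{a,b}Y_{ab}$ with $Y_{ab}\in\mathcal C_{\nu-k}$. Thus $U$ is an average of $r\nu^2$ sandwiches, plus $\eta$ times an average of $\nu^2$ sandwiches. ■

### 2.4 Proof of Theorem 1

By Rule 4, the class $\mathcal C_r$ has cost $O(\kappa)$: permute the relevant blocks into the first $r$ positions, use one gate, and permute again.

Starting from $\nu=K$, at most $r\kappa$ applications of Lemma 4 reach $\nu\le r$. Sandwiches are linear in $F_\zeta$. So if a multiple $\gamma\,\mathcal C_{\nu-k}$ has cost $s$, then Lemma 3 and averaging show that $\gamma(1+\eta)^{-1}\mathcal C_\nu$ has cost $s+O(\kappa)$. The total loss is at most $(1+\eta)^{r\kappa}\le e^{1/2}<2$. Hence $\frac12\mathcal C_K$ has cost $O(\kappa^3)$.

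Let $U$ be a unitary on $q$ qubits, and let the circuit $V$ realize $Z=U/2$. Let $S$ flip the sign of the zero ancilla state; this is a single gate. Expanding the product shows that $-VSV^\dagger SV$ realizes

$$3Z-4ZZ^\dagger Z=U.$$

This is oblivious amplitude amplification (Berry et al., 2014). Since $U$ is unitary, the ancillas return exactly to zero. So one layout implements every $q$-qubit unitary exactly, with at most $s_\kappa=O(\kappa^3)$ gates and ancillas, and with at most $q-\kappa/2$ targets per gate.

By selection, the same replacement applies to any gate with at least $\kappa$ targets. Apply it in rounds, letting all gates of a round share the same $s_\kappa$ new ancillas. After at most $2q/\kappa$ rounds, every gate has fewer than $\kappa$ targets. A unitary on so few qubits is a product of $O_\kappa(1)$ one-qubit and CNOT gates (Barenco et al., 1995). Cycling through the possible targets gives a common layout for these products. We obtain

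$$O_\kappa\big(s_\kappa^{2q/\kappa}\big)\ \text{ 1-gates, acting on }\ O(\kappa^2q)\ \text{ qubits.}$$

A suitable $\kappa=O(\varepsilon^{-1}\log(2/\varepsilon))$ makes the number of gates $O(2^{\varepsilon q})$. If $q<\kappa$, no rounds are needed.

Pad $W$ with zeros and dilate it to a unitary on $q=\lceil\log_2N\rceil+1$ qubits. For each 1-gate and each value $u$ of its controls, store the three Euler angles and the phase of $V_u$ to $O(\log(N/\delta))$ bits. To run the gate, look up these bits, apply the corresponding controlled rotations, and erase the bits by repeating the look-ups. The errors add up to at most $\delta$.

There are $2^{O(\kappa^2q)}=N^{O(\kappa^2)}$ entries. They are obtained by polynomially many arithmetic operations and singular value decompositions. ■

## 3. Quantum Associative Memory

We first sharpen the gap between the overlaps by raising them to a power. Such powers appear in dense associative memories (Krotov and Hopfield, 2016). Sampling their coordinates, as we do, is the method of Valiant (2015) and Karppa et al. (2018) for finding correlated pairs. Those algorithms gain by multiplying matrices for many vectors at once, whereas we answer a single cue.

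### 3.1 Storage

Fix $0<\alpha\le1$, $0<\beta\le\min(\alpha^2,1/2)$ and an integer group size $1\le g\le m$. The number $\theta$ of Equation 1 lies in $[0,1/2]$. Let $p$ be the least integer with $(\alpha/\beta)^p\ge16\sqrt g$, and put

$$\gamma=\alpha^p,\qquad \eta=\frac{\gamma}{16\sqrt g}\ge\beta^p .$$

Since $\alpha/\beta\ge\sqrt2$, we have $p=O(\log 2g)$. The minimality of $p$ gives

$$\gamma^{-1}=\alpha^{-1}(\alpha/\beta)^{2\theta(p-1)}\le16\,\alpha^{-1}g^\theta.\tag{6}$$

Let $N$ be the least power of two that is at least $6n/\eta^2$. Then $g\le N=O(ng^2/\alpha^2)$. Draw $N$ independent uniform tuples $J_1,\dots,J_N\in\{1,\dots,n\}^p$. Write $y^J$ for the product of the $p$ entries of $y$ indexed by $J$, and define

$$\phi(y)=N^{-1/2}\sum_{k=1}^Ny^{J_k}|k\rangle .$$

This vector has norm $1$ for a pattern, and norm at most $1$ for a cue.

The coordinatewise product of a pattern and a cue has $3^n$ possible values. By Hoeffding's inequality, except with probability $2\cdot3^ne^{-N\eta^2/2}\le2^{-n}$,

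$$\big|\langle\phi(x),\phi(y)\rangle-\rho(x,y)^p\big|\le\eta\qquad\text{for all patterns $x$ and cues $y$.}\tag{7}$$

Fix tuples with this property.

Divide the patterns into $\lceil m/g\rceil$ groups of size at most $g$. For each group, let $\Phi$ be the matrix whose rows are the vectors $\phi(x^i)$, and let $G=\Phi\Phi^\dagger$. The *memory operator* of the group is

$$W=(I+G)^{-1/2}\Phi .$$

This is a regularized form of the pretty good measurement (Hausladen and Wootters, 1994). It is a contraction however the patterns are clustered, since $WW^\dagger=G(I+G)^{-1}$.

The table holds the patterns, the tuples, and the table of Theorem 1 for each $W$.

### 3.2 Pattern Completion and Correction

> **Algorithm 2: Quantum Pattern Retrieval**
>
> Given: The table and a cue $y$.
>
> 1. Prepare a uniform superposition of the groups.
> 2. Prepare a state whose component with a zero flag qubit is $\phi(y)$.
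> 3. Apply the memory operator of the group, with a second flag qubit.
> 4. Read the group and the output register as a pattern index $i$. Mark it if it is valid and $\rho(x^i,y)\ge\alpha$.
> 5. Amplify the marked outcome of Steps 1–4, measure $i$, and return $x^i$.

For Step 2, prepare a uniform superposition of $k$, look up $J_k$, and compute $y^{J_k}$. Set the flag if this value is zero, and otherwise put its sign in the phase. Then uncompute. Steps 2 and 4 take time $\tilde O(n)$.

Step 3 works in superposition over the groups because the circuit of Theorem 1 is the same for all of them. The group number is simply a prefix of the address.

## 4. Analysis of the Quantum Associative Memory

We first bound the retrieval time for arbitrary patterns, and then derive the capacity for random ones.

### 4.1 Time Complexity Analysis

**Lemma 5** *Let $W$ be the memory operator of a group, and let $y$ be a cue.*

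*(a) If every pattern of the group has $|\rho(x^j,y)|\le\beta$, then $\|W\phi(y)\|\le\gamma/8$.*

*(b) If some pattern of the group has $|\rho(x^i,y)|\ge\alpha$, then $\|W\phi(y)\|\ge\gamma/2$.*

*(c) If $x^i$ is as in (b), and all other patterns of the group have $|\rho(x^j,y)|\le\beta$, then $|\langle i|W\phi(y)\rangle|\ge\gamma/2$.*

**Proof** Let $v=\Phi\phi(y)$, so that $W\phi(y)=(I+G)^{-1/2}v$. By Equation 7, an absolute overlap of at most $\beta$ gives $|v_j|\le2\eta$. All such entries together have norm at most $2\eta\sqrt g=\gamma/8$. This proves (a).

An absolute overlap of at least $\alpha$ gives $|v_i|\ge15\gamma/16$. Since $(I+G)_{ii}=2$, the Cauchy–Schwarz inequality gives

$$|v_i|=\big|\langle i|(I+G)^{1/2}\,W\phi(y)\rangle\big|\le\sqrt2\,\|W\phi(y)\|,$$

which proves (b).

By Jensen's inequality, the $i$th diagonal entry of $(I+G)^{-1/2}$ is at least $1/\sqrt2$. Separating $v_i$ from the other entries of $v$, we obtain

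$$|\langle i|W\phi(y)\rangle|\ge\frac{15\gamma}{16\sqrt2}-\frac\gamma8\ge\frac\gamma2 ,$$

which is (c). ■

**Theorem 6** *For every $\varepsilon\in(0,1]$ there is $\sigma=O(\varepsilon^{-2}\log^2(2/\varepsilon))$ such that the following holds for all $\alpha,\beta,g$ as in Section 3.1. Any $m$ patterns can be stored in a table of*

$$\tilde O\big((m/g)\,(gn/\alpha)^\sigma\big)$$

*bits. For every cue with $\rho(x^i,y)\ge\alpha$ and $|\rho(x^j,y)|\le\beta$ for all $j\ne i$, Algorithm 2 returns $x^i$ with probability at least $0.9$, in time*

$$\tilde O\big(n\alpha^{-2}\sqrt{m/g}\;g^{\theta+\varepsilon}\big).$$

*In particular, $g=m$ gives Equation 1.*

**Proof** Let $h=\lceil m/g\rceil\le 2m/g$. Use Theorem 1 with exponent $\varepsilon/2$ and error $\gamma/(4\sqrt h)$. The size bound follows from $N=O(ng^2/\alpha^2)$.

By Lemma 5(c), the ideal circuit reaches the marked index with amplitude at least $\gamma/(2\sqrt h)$. The actual circuit therefore reaches it with amplitude at least $\gamma/(4\sqrt h)$. By Equation 6, amplification takes $O(\alpha^{-1}\sqrt{m/g}\,g^\theta)$ rounds. Each round takes time $\tilde O(n+N^{\varepsilon/2})=\tilde O(n\alpha^{-1}g^\varepsilon)$. ■

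### 4.2 Capacity Analysis

**Corollary 7** *Fix $\varepsilon,\alpha\in(0,1]$. There are constants $c=c(\varepsilon,\alpha)>0$ and $\sigma=\sigma(\varepsilon)$ with the following property. Let $m\le e^{cn}$ patterns be independent and uniform. Let the cue be obtained from $x^i$ by any errors and erasures that are independent of the other patterns and leave $\rho(x^i,y)\ge\alpha$. Then $x^i$ is retrieved with probability at least $0.9-2e^{-cn}$, in time $\tilde O(nm^\varepsilon)$, from a table of $O((mn)^\sigma)$ bits.*

*Moreover, there is an absolute constant $c_1>0$ such that for $m\le e^{c(1/4,\alpha)n}$ and $0<\delta\le1$, a table of $m^{1+\delta}n^{O(1)}$ bits allows retrieval in time $\tilde O(nm^{1/2-c_1\delta})$. In both statements the constant factors, but not the exponents, may depend on $\alpha$.*

**Proof** Take $\beta=\min(1/2,\alpha^{1+1/\varepsilon})$ and $c=\beta^2/4$. Then $\theta\le\varepsilon/2$. By Hoeffding's inequality, the probability that some other pattern has absolute overlap above $\beta$ is at most $2me^{-\beta^2n/2}\le2e^{-cn}$. Apply Theorem 6 with exponent $\varepsilon/2$ and $g=m$, increasing $\sigma$ by one to absorb the logarithms.

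For the second statement take $\varepsilon=1/4$ and $g=\lfloor m^{\delta/\sigma(1/4)}\rfloor$. The time is then $\tilde O(n\sqrt m\,g^{-1/4})$. ■

Thus even a table of nearly linear size gives an exponent below $1/2$, by a margin that does not shrink as the noise grows.

### 4.3 Cues Close to Many Patterns

Without the gap condition, the same operators give an approximate search for the largest overlap.

**Theorem 8** *For every $\varepsilon\in(0,1]$ there are $b$ and $\sigma$ such that the following holds for all $0<\alpha\le1/2$. Any $m$ patterns can be stored in $\tilde O((mn/\alpha)^\sigma)$ bits. Given any cue with $\max_i|\rho(x^i,y)|\ge\alpha$, a pattern with $|\rho(x^j,y)|\ge\alpha^b$ is found with probability at least $0.9$, in time $\tilde O(n\alpha^{-b}m^\varepsilon)$.*

**Proof** Let $D=\lceil3/\varepsilon\rceil$, $\alpha_j=\alpha^{(D+1)^j}$ and $b=(D+1)^D$. Place the patterns at the leaves of a tree of depth $D$, with at most $\lceil m^{1/D}\rceil$ children per node. For each node at depth $j+1$, store the memory operator of the patterns below it. Use the parameters $(\alpha_j,\alpha_{j+1},m)$ in place of $(\alpha,\beta,g)$, which gives $\theta=1/(2D)$. Use the exponent $1/(2D)$ in Theorem 1. There are at most $Dm$ operators, so the table has the stated size.

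Suppose that the current node, at depth $j$, contains a pattern with absolute overlap at least $\alpha_j$. For each child, estimate $\|W\phi(y)\|$ to within $\gamma/8$, including the implementation error. Use enough repetitions that all estimates made during the descent are correct with probability $0.9$.

By Lemma 5(b), some estimate is at least $3\gamma/8$. By Lemma 5(a), any child with such an estimate contains a pattern with absolute overlap above $\alpha_{j+1}$. Move to that child. After $D$ steps we reach a suitable leaf.

There are $O(m^{1/D})$ estimates. Each uses $\tilde O(\alpha_j^{-1}m^{1/(2D)})$ rounds, and each round takes time $\tilde O(n\alpha_j^{-1}m^{1/D})$. Since $\alpha_j^{-2}\le\alpha^{-b}$ for $j<D$, the bound follows. ■

## 5. Comparison to Previous Works

### 5.1 Hashing and Grover Search

Consider random patterns with $n\gg\log m$. The data structures of Andoni et al. (2017) use space $m^{1+s+o(1)}$ and time $m^{t+o(1)}$, where

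$$\sqrt t+\alpha\sqrt s=\sqrt{1-\alpha^2}.$$

They prove this trade-off optimal in their list-of-points model. Grover search over the candidates halves $t$. To reach a small time exponent, with or without Grover search, one needs $s=\Omega(\alpha^{-2})$. In Corollary 7 the space exponent does not depend on $\alpha$.

No other quantum algorithm on such tables does much better when $\alpha$ is small. Call a memory *$(\mu,u)$-local* if it has the following form. There are sets $R_1,R_2,\dots\subseteq\{\pm1\}^n$, chosen independently of the stored set $M$. Each has density at most $\mu$, and their densities sum to at most $u$. Cell $a$ holds an arbitrary function of $M\cap R_a$, and one look-up reads a whole cell.

The oracle of Salman and Baram (2012) is $(2^{-n},1)$-local. A data-independent hash table with $m^\sigma$ buckets, each holding at most one pattern on average, is $(1/m,m^{\sigma-1})$-local.

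The next proof combines the hybrid argument of Bennett et al. (1997) with the hypercontractive method of Motwani et al. (2007) and Andoni et al. (2017).

**Theorem 9** *Let the patterns be independent and uniform, and let $y$ be $x^1$ with each bit flipped independently with probability $(1-\alpha)/2$. Assume $0<\alpha<1$ and $((1+\alpha)/2)^n\le1/3$, and put*

$$\Lambda=u^{\alpha/(1+\alpha)}\mu^{(1-\alpha)/(1+\alpha)}.$$

*To output $x^1$ with probability $2/3$ from a $(\mu,u)$-local memory, a classical algorithm needs at least $1/(3\Lambda)$ look-ups. A quantum algorithm needs at least $1/(6\sqrt\Lambda)$.*

**Proof** We have $\Pr[x^1\in R_a\mid y]=T_\alpha1_{R_a}(y)$. Let $\mu_a$ be the density of $R_a$. Bound the maximum over $a$ by an $\ell_{1+1/\alpha}$ norm, and apply Equation 2 with exponents $1+\alpha$ and $1+1/\alpha$. This gives

$$\mathbb E_y\max_aT_\alpha1_{R_a}(y)\le\Big(\sum_a\mu_a^{1/\alpha}\Big)^{\alpha/(1+\alpha)}\le\Lambda .$$

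Run the algorithm on the memory that stores only $x^2,\dots,x^m$. Given $y$, this run is independent of $x^1$. It therefore outputs $x^1$ with probability at most $((1+\alpha)/2)^n\le1/3$. For the same reason, each of its look-ups puts expected probability, or squared amplitude, at most $\Lambda$ on the cells with $x^1\in R_a$.

These are the only cells that can change when $x^1$ is stored. So with $t$ classical look-ups, the success probability changes by at most $t\Lambda$. With $t$ quantum look-ups, the expected distance between the final states is at most $2t\sqrt\Lambda$, and this bounds the change in probability. The change must be at least $1/3$. ■

For the hash tables above, $\Lambda\le m^{-1+(\sigma+1)\alpha}$. Fix $\varepsilon$ and any $\sigma$, and take $\alpha\le\varepsilon/(\sigma+1)$. Such tables then need $\Omega(m^{1-\varepsilon})$ classical or $\Omega(m^{(1-\varepsilon)/2})$ quantum look-ups.

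The same cue has overlap at least $\alpha/2$ with $x^1$, except with probability $e^{-\alpha^2n/8}$. So for $m=\lfloor e^{c(\varepsilon,\alpha/2)n}\rfloor$, Corollary 7 retrieves the pattern in time $\tilde O(m^\varepsilon)$, with a space exponent that was fixed before $\alpha$ was chosen.

### 5.2 Arbitrary Classical Memories

Theorem 9 restricts the organization of the table. We can remove this restriction for another natural type of cue. A *mixture* is the coordinatewise majority of an odd number of stored patterns. Mixtures are the standard spurious states of the Hopfield model (Amit et al., 1985). The task is to name one of the constituents.

The separation below is related to those for the vector-in-subspace problem (Raz, 1999; Klartag and Regev, 2011). Here the stored data are just independent random patterns, and the quantum table has polynomial size.

**Theorem 10** *Let the patterns be independent and uniform, with $n=40m$. Let $r$ be odd, let $\mathcal I$ be a uniform $r$-subset of $\{1,\dots,m\}$, and let $y$ be the mixture of the patterns indexed by $\mathcal I$. An algorithm is given $y$, and succeeds if it outputs a member of $\mathcal I$.*

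*(a) For every $\varepsilon>0$ and all large $m$, a quantum algorithm succeeds with probability at least $0.8$ using $O(m^\varepsilon)$ look-ups to a table of polynomial size. With a table of $2^{O(\log^2m\log\log m)}$ bits, $O(\log m)$ look-ups suffice.*

*(b) Let $\ell\ge2$ be an integer with $2\ell^2\le r$ and $6\ell r^2\le m$. A randomized classical algorithm making $t$ look-ups to any table of $S$ bits succeeds with probability at most*

$$\frac{11r}m+m(2S)^t\,2^{-\ell}.$$

*In particular, for $r=\Theta(m^{2/5})$, success probability $1/2$ requires $t=\Omega(m^{1/5}/\log 2S)$.*

**Proof** Let $X$ be the $m\times n$ matrix whose rows are the patterns.

(a) Store $W=X/(C_0\sqrt n)$, which is a contraction with probability $1-o(1)$. Apply it to the unit vector $y/\sqrt n$. The amplitude of index $i$ with a zero flag is $\rho_i/C_0$, where $\rho_i=\rho(x^i,y)$. By the definition of majority,

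$$\sum_{i\in\mathcal I}\rho_i=\frac1n\sum_{j=1}^n\Big|\sum_{i\in\mathcal I}x^i_j\Big|.$$

A sum of $r$ uniform signs has second moment $r$ and fourth moment at most $3r^2$. By Hölder's inequality, the displayed quantity has mean at least $\sqrt{r/3}$. Its variance is at most $r/n$. With probability $1-O(1/n)$ it is therefore at least $\sqrt r/2$, and then $\sum_{i\in\mathcal I}\rho_i^2\ge1/4$.

The other patterns are independent of $y$, so $\mathbb E\sum_{i\notin\mathcal I}\rho_i^2\le m/n=1/40$. Thus the flag is zero with constant probability, and the first trial with a zero flag gives a wrong index with probability at most $0.1+o(1)$. A constant number of trials at a small constant error suffices. Theorem 1 gives the first assertion. The result of Berry et al. (2026) quoted in Section 2, applied to a unitary dilation of $W$, gives the second.

(b) Write $\mu$ for uniform measure. Let $A$ be a set of cues in $\{\pm1\}^n$ and $B$ a set of matrices, with $\mu(A),\mu(B)\ge2^{-\ell}$. We will show that for every index $i$,

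$$\Pr[y\in A,\ X\in B\mid i\in\mathcal I]\le11\,\mu(A)\mu(B).\tag{8}$$

Put $f=1_A/\mu(A)$. For an $r$-set $I$, let $f_I(X)$ be the value of $f$ at the mixture of the rows in $I$.

*A few constituents reveal little.* We claim that for $R\subseteq I$ with $|R|=k$,

$$\big\|\,\mathbb E[f_I\mid\text{rows in }R]\,\big\|_\ell\le2^k.\tag{9}$$

Let $\vartheta=2\ell k/r$, so that $\ell\vartheta\le k$. If $\vartheta>1$, the claim follows from $f\le2^\ell\le2^k$. Assume $\vartheta\le1$, which implies $k\le r/2$.

Let $\xi_j$ be the conditional mean of the majority in column $j$, given the rows in $R$. Reveal the $k$ signs of this column one at a time. Each revealed sign changes the conditional mean by that sign times the conditional probability that the other $r-1$ votes tie. At least $r/2$ of those votes are unrevealed, so this probability is at most $\sqrt{2/r}$. Applying Equation 3 a total of $k$ times gives

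$$\|u+\xi_jv\|_\ell^2\le\|u\|_\ell^2+\vartheta\|v\|_\ell^2$$

whenever $u$ and $v$ depend only on other columns.

The conditional expectation in Equation 9 equals $\sum_J\hat f(J)\prod_{j\in J}\xi_j$, where $J$ ranges over the subsets of $\{1,\dots,n\}$. By induction over the columns, its $L_\ell$ norm is at most

$$\Big(\sum_J\vartheta^{|J|}\hat f(J)^2\Big)^{1/2}\le\|f\|_{1+\vartheta}=\mu(A)^{-\vartheta/(1+\vartheta)}\le2^{\ell\vartheta}\le2^k .$$

The first inequality is Equation 2. This proves Equation 9.

*Averaging over the constituents.* Let $H(X)$ be the mean of $f_I(X)$ over all $r$-sets $I$ that contain $i$. Take independent such sets $I_1,\dots,I_\ell$. Let $k_a$ count the elements of $I_a$ that also lie in another of these sets. Given the shared rows, the variables $f_{I_a}$ are independent. Hölder's inequality and Equation 9 therefore give

$$\mathbb E H^\ell=\mathbb E\prod_af_{I_a}\le\mathbb E\,2^{k_1+\dots+k_\ell}.$$

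Draw the elements of the sets $I_a\setminus\{i\}$ one at a time, and let $Z$ count the draws that repeat an earlier element. An element drawn $e\ge2$ times contributes $e\le2(e-1)$ to $\sum_a k_a$. Hence $\sum_ak_a\le\ell+2Z$.

There are at most $\ell r$ draws, and each is a repeat with conditional probability at most $2\ell r/m$. It follows that

$$\mathbb EH^\ell\le2^\ell\,\mathbb E\,4^Z\le2^\ell(1+6\ell r/m)^{\ell r}\le2^\ell\exp(\ell).$$

The left side of Equation 8 equals $\mu(A)\,\mathbb E[1_BH]$. By Hölder's inequality this is at most $\mu(A)\mu(B)^{1-1/\ell}\|H\|_\ell$. Since $\mu(B)^{-1/\ell}\le2$ and $\|H\|_\ell\le2\exp(1)$, Equation 8 follows.

*From algorithms to rectangles.* By averaging, we may fix the randomness of the preprocessing and of the retrieval. As in Miltersen et al. (1998), the pairs $(y,X)$ that produce given addresses, answers and output form a product set $A\times B$. At most $m(2S)^t$ such sets partition all the pairs.

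Each of $y$ and $X$ is uniformly distributed on its own. So a product set with a side of measure below $2^{-\ell}$ has probability below $2^{-\ell}$. Any other product set, with output $i$, contributes

$$\Pr[i\in\mathcal I]\cdot\Pr[y\in A,\ X\in B\mid i\in\mathcal I]\le\frac{11r}m\,\mu(A)\mu(B)$$

to the success probability. The numbers $\mu(A)\mu(B)$ sum to at most $1$, which proves the bound. For $r=\Theta(m^{2/5})$ we can take $\ell=\Theta(m^{1/5})$. ■

Theorem 10 counts only look-ups to the table. If the cue can also be read in superposition, then the quantum running time is within polylogarithmic factors of the number of look-ups. For the larger table in part (a), the separation is exponential: $O(\log m)$ against $m^{1/5-o(1)}$.

## 6. Conclusion

A quantum associative memory is not limited to a square-root gain. With a table of polynomial size that can be read in superposition, exponentially many random patterns can be completed and corrected in time $\tilde O(nm^\varepsilon)$. The degree of the polynomial is independent of the noise level, which data-independent hashing cannot achieve even with quantum search. For mixture cues, the advantage holds against all classical tables of polynomial size.

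The results are asymptotic. Our exponent $\sigma$ is large, so the gain over hashing appears only for very noisy cues. For a cue derived from a single pattern, our lower bound covers local memories only. We leave open whether $\sigma$ can be made independent of $\varepsilon$, and whether time $m^\varepsilon$ is possible with a table of nearly linear size.
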